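# NONSTATIONARY POLICIES MAKE THE VARIANCE CONSTRAINED MARKOV DECISION PROCESS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem considered is to maximize the average reward of a finite Markov decision process while the variance of the reward in a transition is asymptotically at most a specified value. Kawai and Katoh showed that a mixture of two pure policies is optimal among stationary policies. We admit all policies and assume that all transition probabilities are positive. The mixture remains optimal among policies whose expected reward converges. Without this restriction, feasibility is undecidable, even with rewards 0 and 1 and a bounded number of states and actions. The optimal mean cannot be approximated by an algorithm, and there is a feasible problem with no computable optimal policy. The optimal means of problems with rational data are exactly the upper semicomputable real numbers. Any positive tolerance in the variance bound makes periodic policies nearly optimal. A replacement problem illustrates the gain from nonstationary policies.

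## 1. Introduction

Kawai and Katoh [12] maximize the mean of the reward in a transition of a Markov decision process (MDP), subject to a bound on its limiting variance. They consider randomized stationary policies, and prove that a mixture of at most two pure policies is optimal. Sobel [17], Chung [6] and Xia and Ma [19] study related mean-variance problems. Filar, Kallenberg and Lee [7] and Brázdil et al. [3] allow general policies in the undiscounted case, but measure deviations from a long-run mean. For the hybrid variance of [3], two memory states suffice and the decision problem is in NP. Mannor and Tsitsiklis [14] prove NP-hardness for the variance of the total reward over a finite horizon.

In this paper, we keep the constraint of [12], in which the reward of each period is centered at its own mean, and ask how far the class of policies can be enlarged. We assume that all transition probabilities are positive. The theorem of [12] then extends to all policies whose expected reward converges. Over all policies it fails completely. With rewards 0 and 1 and any rational $0<\varepsilon<1/3$, no algorithm distinguishes the following cases:

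- the stationary optimum has mean $\varepsilon$ and is optimal among all policies;
- the stationary optimum has mean $\varepsilon$, and another feasible policy has mean at least $1-2\varepsilon$.

We also determine exactly which numbers occur as optimal means. These results concern the exact constraint: Theorem 1 shows that a positive tolerance makes periodic policies nearly optimal.

The closest work treats an MDP as a transformer of probability distributions. Korthikanti et al. [13] prove undecidability for general temporal properties of the distributions. Akshay, Genest and Vyas [1] show that if the distribution can be kept in a closed convex polytope from some starting point, then a stationary policy can do so, and that this is decidable in polynomial time. For ergodic MDPs with unobservable states, Chatterjee et al. [5] show that the exact value problem is undecidable but the value can be approximated. Our process is fully observed, forgets its initial state geometrically, and has a single variance constraint.

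Sections 2 and 3 give the positive results. Section 4 constructs a piecewise linear system which has an infinite orbit exactly for prescribed values of a parameter. It uses the recursion idea of Hooper [9], in a reversible form like those of [11] and [4], and the real encoding of stacks of [16] and [2]. Section 5 contains the main new step, the simulation of any such system by one variance constraint. The resulting description of the optimal means is modeled on the description of entropies by Hochman and Meyerovitch [8]. Finally, a replacement problem is discussed.

## 2. Markov decision process with nonstationary policies

Let $I$ be a finite set of states and $K_i$ a finite set of actions at state $i$. Under action $k$ the process moves from $i$ to $j$ with probability $p_{ij}^k$ and earns $r_{ij}^k$. Except in section 6, we assume that $\rho=\min p_{ij}^k>0$. Whenever algorithms are concerned, all data are rational. The initial state is fixed, and a policy may be randomized and depend on the whole history.

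Let $g_t$ and $V_t$ be the expectation and the variance of the reward at time $t$. Our problem, denoted by $Q_V$, is

$$\text{maximize }\ \liminf_{n\to\infty}\frac1n\sum_{t<n}g_t\qquad\text{subject to }\ \limsup_{t\to\infty}V_t\le V. \tag{2.1}$$

We call the objective the *mean* of the policy. Its supremum is $g^*(V)$, which is $-\infty$ if no policy is feasible. Restricted to stationary policies, (2.1) is the problem $P_V$ of [12].

Let $x_i^k(t)$ be the probability of state $i$ and action $k$ at time $t$. Then $g_t=g(x(t))$ and $V_t=v(x(t))$, where

$$g(x)=\sum_{i,k,j}x_i^kp_{ij}^kr_{ij}^k,\qquad v(x)=\sum_{i,k,j}x_i^kp_{ij}^k(r_{ij}^k)^2-g(x)^2.$$

Every policy satisfies

$$\sum_kx_j^k(t+1)=\sum_{i,k}x_i^k(t)p_{ij}^k,\qquad j\in I. \tag{2.2}$$

The *decision rule* of a probability vector $x$ chooses $k$ at $i$ with probability $x_i^k/\sum_lx_i^l$, and arbitrarily if the denominator is zero. Every decision rule contracts the $\ell^1$ distance between state distributions by the factor $1-\rho$.

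**Lemma 1.** If a feasible policy satisfies $g_t\to\bar g$, then some feasible stationary policy has mean $\bar g$.

**Proof:** Let $\bar x$ be a limit point of $n^{-1}\sum_{t<n}x(t)$. By (2.2), it is the steady state of its own decision rule. We have $g(\bar x)=\bar g$, and the second moment under $\bar x$ is at most $\limsup(V_t+g_t^2)\le V+\bar g^2$. ∎

## 3. Formulation by nonlinear programming

A *plan* is a finite or infinite sequence of probability vectors $x(0),x(1),\dots$ which satisfies (2.2) and $v(x(t))\le V$ for every $t$. Its first term is otherwise free. Let $M_n$ be the maximum of $\sum_{t<n}g(x(t))$ over the plans of length $n$, or $-\infty$ if there is none. The next lemma follows a standard argument of ergodic optimization (see [10]).

**Lemma 2.** Problem $Q_V$ is feasible if and only if every $M_n$ is finite. In that case $g^*(V)=\inf_nM_n/n$, and a Markov policy attains this value.

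**Proof:** Put $\gamma=\inf M_n/n$. Under a feasible policy, every limit point of $(x(t),\dots,x(t+n-1))$ as $t\to\infty$ is a plan. Hence $M_n$ is finite and the mean is at most $M_n/n$.

Conversely, let every $M_n$ be finite. We claim that for each $N$, some plan of length $N$ satisfies

$$\sum_{t<n}\{g(x(t))-\gamma\}\ge0,\qquad n=1,\dots,N. \tag{3.1}$$

Otherwise, compactness gives $\beta>0$ such that every plan of length $N$ has an initial segment on which this sum is at most $-\beta$. A plan of length $lN$ can then be cut into at least $l$ such segments and a remainder shorter than $N$. Thus $M_{lN}-lN\gamma\le-l\beta+O(1)$, contrary to the definition of $\gamma$.

By a diagonal argument, some infinite plan satisfies (3.1) for all $n$. Use its decision rules in succession. At time $t$ the true distribution is within $2(1-\rho)^t$ of the plan, so this policy is feasible and has mean at least $\gamma$. ∎

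**Lemma 3.** If $Q_V$ is feasible and $\delta>0$, then some periodic Markov policy is feasible for $Q_{V+\delta}$ and has mean at least $g^*(V)-\delta$.

**Proof:** Take the infinite plan above and $\eta>0$. By compactness and (3.1), there are $s<t$ such that $\|x(s)-x(t)\|_1\le\eta$ and the average of $g$ over $x(s),\dots,x(t-1)$ is at least $\gamma-\eta$. Repeat the decision rules of this segment periodically.

Let $\Delta_n$ be the distance between the state distribution at the start of the $n$th cycle and that of $x(s)$. Then $\Delta_{n+1}\le(1-\rho)\Delta_n+\eta$. So the policy follows the segment with asymptotic error at most $\eta/\rho$, and it suffices to take $\eta$ small. ∎

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. We collect the results so far.

**Theorem 1.** Let all transition probabilities be positive.

i) An optimal policy for $P_V$ is optimal among all feasible policies for which $g_t$ converges.

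ii) If $Q_V$ is feasible, it has an optimal Markov policy. For rational data, $g^*(V)$ is then upper semicomputable, and the infeasible instances are recursively enumerable.

iii) If $g^*$ is finite and left continuous at $V$, then feasible periodic policies have means arbitrarily close to $g^*(V)$. For rational data, $g^*(V)$ is then computable.

**Proof:** Part i) is Lemma 1. Part ii) follows from Lemma 2, since $M_n$ can be computed by the decision procedure for real closed fields [18].

For iii), apply Lemma 3 at $V-2\delta$. The limit cycle of a periodic policy depends continuously on its decision rules, so these may be taken rational. The mean and the limiting variances of such a policy can be computed exactly. Enumerating the feasible ones gives lower bounds which converge to $g^*(V)$. ∎

## 4. Parametric piecewise linear system

A *system* of dimension $m$ is a finite list $\Pi_1,\dots,\Pi_J$ of nonempty rational polytopes in $[0,1]^m\times[0,1]^m$, some of which are *marked*. An *orbit* is an infinite sequence $(w_n,j_n)_{n\ge0}$ with $(w_n,w_{n+1})\in\Pi_{j_n}$. Its step $n$ is marked if $\Pi_{j_n}$ is marked.

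We require every polytope to leave the first two coordinates unchanged. Their value $\theta=(\theta_1,\theta_2)$ is the *parameter* of the orbit. The system *represents* a set $\Theta\subset[0,1]^2$ if

(a) the parameters of its orbits are exactly the points of $\Theta$, and

(b) in every orbit, the number of marked steps among any $n$ consecutive steps differs from $n\theta_1$ by at most 1.

A set $\Theta$ is *effectively closed* if it is the intersection of a computable decreasing sequence of finite unions of closed rational rectangles, possibly degenerate. We show that every such set can be represented. The difficulty is that an orbit may start anywhere, so that no initial configuration can be prescribed.

We first describe a program which tests $\theta$. It has finitely many integer counters, initially zero, and three registers $\xi_1,\xi_2,\xi_3\in[0,1]$ with arbitrary initial contents. An instruction does one of the following and names the next instruction.

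- Increase a counter.
- Test a counter for zero, and decrease it if it is positive. The two outcomes lead to different instructions.
- Print a bit $\beta$ into a register, by $\xi_i\mapsto(\xi_i+\beta)/2$.
- Check that $\max(|\theta_1-\xi_1|,|\theta_2-\xi_2|)\ge\xi_3$, and stop if this fails.

Call a closed dyadic square in $[0,1]^2$ of side $2^{-n}$, $n\ge2$, *far* if its $\ell^\infty$ distance from $\Theta$ exceeds $3\cdot2^{-n}$. By compactness, the far squares are recursively enumerable, and they cover the complement of $\Theta$.

Counter programs compute all partial recursive functions [15]. Hence there is a program which stops only at a failed check and which treats every far square in turn, as follows. It prints the $n$ binary digits of the two coordinates of the lower left corner into $\xi_1,\xi_2$, and those of $2^{1-n}$ into $\xi_3$, least significant digit first. Then it checks.

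At that moment $(\xi_1,\xi_2)$ lies in the square and $2\cdot2^{-n}\le\xi_3\le3\cdot2^{-n}$, whatever the initial contents were. So the check succeeds if $\theta\in\Theta$, and fails if $\theta$ lies in the square.

We next encode stacks by real numbers. For an alphabet with letters numbered $0,\dots,N-1$, a letter $\alpha$ and $y\in[0,1]$, we write $\alpha y$ for the number $(2\alpha+y)/(2N-1)$, and say that it *begins with* $\alpha$. Different letters give disjoint closed ranges.

We use the alphabet $\mathsf e,\mathsf a,\mathsf b$, numbered $0,1,2$, and call $\mathsf a$ and $\mathsf b$ *separators*. Let $|y|\in\{0,1,\dots,\infty\}$ be the supremum of the $n$ for which $y$ has the form $\mathsf e^ny'$. A counter of value $n$ is stored as $\mathsf e^n\mathsf ay$, with $y$ arbitrary. A further stack $H$, whose letters are the instructions, records the history.

Let $Z$ be the unit cube whose coordinates are $\theta$, the registers, the counters and $H$. We define two maps on $Z$, both of which preserve $\theta$.

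- The map $o$ opens a new computation. It puts $\mathsf a$ on every counter and the first instruction on $H$.
- The partial map $f$ executes the instruction with which $H$ begins, and puts the next instruction on $H$ without erasing anything from $H$. It is undefined if $H$ begins with no letter, if a tested counter begins with neither $\mathsf a$ nor $\mathsf e$, or if a check fails.

The map $o$ is affine and injective. The graph of $f$ is a finite union of rational polytopes. The map $f$ is also injective, since the first two letters of the new $H$ identify the branch taken, and each branch is an injective affine map. The flow of control does not depend on $z$, so the discussion above proves the following.

**Lemma 4.** If $\theta\in\Theta$, then $f^noz$ is defined for all $n$ and all $z$ with parameter $\theta$. If $\theta\notin\Theta$, there is an $N$ such that $f^Noz$ is undefined for all such $z$.

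Now consider points $(s,L,R,z)$ with mode $s\in\{A,B\}=\{0,1\}$, stacks $L,R\in[0,1]$ and $z\in Z$. They move by five rules:

$$
\begin{array}{llcl}
\text{R1:}&(A,\ L,\ \mathsf eR,\ z)&\to&(A,\ \mathsf aR,\ L,\ oz),\\
\text{R2:}&(A,\ L,\ R,\ z)&\to&(B,\ L,\ R,\ z)\quad\text{if $R$ begins with a separator},\\
\text{R3:}&(B,\ \mathsf eL,\ R,\ fz)&\to&(A,\ \mathsf bR,\ L,\ oz),\\
\text{R4:}&(B,\ \mathsf aL,\ R,\ oz)&\to&(A,\ \mathsf eR,\ L,\ fz),\\
\text{R5:}&(B,\ \mathsf bL,\ R,\ oz)&\to&(B,\ R,\ \mathsf eL,\ z).
\end{array}
$$

Each point has at most one successor, and a run stops when there is none. The graph of each rule is a finite union of rational polytopes. An application of R1 or R3 is a *call*, and its *size* is the value of $|\cdot|$ at the third component after the call.

**Lemma 5.** Let $L$ begin with a separator, and start at $(A,L,\mathsf e^nR,oz)$.

(i) Unless it stops earlier, the run reaches $(A,\mathsf e^nL,R,f^noz)$. If $|R|=0$, then unless it stops earlier it goes on to $(B,L,\mathsf e^nR,oz)$.

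(ii) If $\theta\in\Theta$, the run does not stop before the first of these points. If moreover $R$ begins with a separator, it does not stop before the second.

**Proof:** We use induction on $n$. For $k<n$, the induction hypothesis gives the middle arrows in

$$(A,\mathsf e^kL,\mathsf eR',z')\to(A,\mathsf aR',\mathsf e^kL,oz')\Rightarrow(B,\mathsf aR',\mathsf e^kL,oz')\to(A,\mathsf e^{k+1}L,R',fz'), \tag{4.1}$$

$$(B,\mathsf e^{k+1}L,R',fz')\to(A,\mathsf bR',\mathsf e^kL,oz')\Rightarrow(B,\mathsf bR',\mathsf e^kL,oz')\to(B,\mathsf e^kL,\mathsf eR',z'), \tag{4.2}$$

unless the run stops. Apply (4.1) for $k=0,\dots,n-1$, then R2, then (4.2) for $k=n-1,\dots,0$. This proves (i).

If $\theta\in\Theta$, the middle parts do not stop, because $L$ begins with a separator. The required values of $f$ exist by Lemma 4. This proves (ii). ∎

**Lemma 6.** Every effectively closed set is represented by a system.

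**Proof:** Let $\theta\in\Theta$. Since $0=\mathsf e^n0$ for every $n$, Lemma 5 shows that the run from $(A,\mathsf a0,0,oz)$ passes through infinitely many distinct points.

Let $\theta\notin\Theta$, and suppose that some run is infinite. By Lemmas 4 and 5(i), every call has size less than $N$, and is completed as in (4.1) or (4.2). The run therefore splits into *moves*, each of which is a single application of R2, R4 or R5, or a completed call

$$(A,L,\mathsf eR,z)\Rightarrow(A,\mathsf eL,R,fz)\quad\text{or}\quad(B,\mathsf eL,R,fz)\Rightarrow(B,L,\mathsf eR,z),\qquad |L|<N.$$

At most $2N+1$ consecutive moves avoid R4 and R5, so moves R4 or R5 occur infinitely often.

Consider $S=|L|+|R|$ at the current point. Completed calls and R2 preserve $S$. A move R4 or R5 starts with $|L|=0$, so $S=|R|$. It ends with $|L|\ge S$, and it increases $S$ by at least one unless $S=\infty$. Hence some move ends with $|L|>N$. After at most one application of R2, the run must then make a call of size at least $N$. This is a contradiction, so the five rules satisfy (a).

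To obtain (b), add a coordinate $\tau\in[0,1]$. Replace each polytope by an unmarked copy with $\tau'=\tau+\theta_1$ and a marked copy with $\tau'=\tau+\theta_1-1$. One of the two is always possible, and summing these equations gives (b). ∎

## 5. Variance constrained MDP

Fix a rational $0<\varepsilon<1/3$, and put $V=\varepsilon(1-\varepsilon)$ and $\kappa=1-2\varepsilon$. For rewards 0 and 1, put $y_t=2g_t-1$. Then $V_t=(1-y_t^2)/4$, so a policy is feasible if and only if

$$\liminf_{t\to\infty}|y_t|\ge\kappa. \tag{5.1}$$

The stationary problem is therefore very simple: it is solved by finding the largest and the smallest mean.

Given a system, we construct an MDP in which the signs of $y_t$ spell out the indices $j_n$ of an orbit, and the randomization probabilities carry the points $w_n$.

Take an integer $T\ge\max(2J+5,\,2m+1,\,4/\varepsilon)$. The *codeword* $C_j\in\{-1,1\}^T$ has positions $0,\dots,T-1$. It equals $-1$ at positions $0$, $1$ and $2j+1$, and also at $2J+3$ if $\Pi_j$ is unmarked. It equals $1$ elsewhere. In a concatenation of codewords, two consecutive entries $-1$ occur exactly at the beginning of each codeword.

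A *window* is a word of length $2T$ which occurs in such a concatenation. The following actions are available at every state, and each action $a$ has a word $\omega(a)=(\omega_0(a),\dots,\omega_{2T-1}(a))$.

- For each window $C_jC_{j'}$ and each vertex $(w,w')$ of $\Pi_j$, there is an action with this word which *carries* this vertex.
- For each other window, there is one action with this word.
- Optionally, there is an *idle* action with word $(-1,\dots,-1)$.

If $a$ carries $(w,w')$, we put, for $i=1,\dots,m$,

$$c_{2i-1}(a)=-w_i,\quad c_{2i}(a)=w_i,\quad c_{T+2i-1}(a)=w'_i,\quad c_{T+2i}(a)=-w'_i.$$

All other $c_k(a)$, $0\le k<2T$, are zero. Thus $|c_k(a)|\le1$ and

$$\sum_{k<T}c_k(a)=\sum_{T\le k<2T}c_k(a)=0. \tag{5.2}$$

We define

$$\lambda=\varepsilon\kappa,\quad \Lambda=\sum_{k<2T}\lambda^k,\quad \mu=\lambda^{2T},\quad \eta=\frac{\mu}{4T^3},\quad h_k(a)=\omega_k(a)\{\lambda^k+\eta c_k(a)\}.$$

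Since $\lambda\le\min(\varepsilon,1/8)$, the factor in braces lies between $\mu$ and $(1+\varepsilon)\lambda^k$.

The states are the vectors $b=(b_0,\dots,b_{2T-1})\in\{-1,1\}^{2T}$. Under action $a$, the coordinates of the next state $b'$ are independent, with

$$E[b'_k]=\lambda b_{k+1}+\frac{\kappa}{\Lambda}\lambda^{-k}h_k(a),\qquad b_{2T}:=0. \tag{5.3}$$

The right hand side has absolute value at most $\lambda+\kappa(1+\varepsilon)=1-4\varepsilon^2$. So all transition probabilities are positive and rational. The reward is $(1+b_0')/2$.

Let $u_t$ be the distribution of the action at time $t$, and write $u_t[\varphi]=\sum_au_t(a)\varphi(a)$. Taking expectations in (5.3) and iterating, we have for every policy and all $t\ge2T$ that

$$y_t=\frac\kappa\Lambda\sum_{k<2T}u_{t-k}[h_k]. \tag{5.4}$$

Every sequence $(u_t)$ is realized by a Markov policy which ignores the state. We also put $D_t=\sum_{k<2T}u_{t-k}[c_k]$.

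**Lemma 7.** Let $(u_t)_{t\in\mathbb Z}$ be action distributions such that the numbers (5.4) satisfy $|y_t|\ge\kappa$ for all $t$. Then $|y_t|=\kappa$ for all $t$, and one of the following holds.

(i) Only the idle action is used, and $y_t=-\kappa$ for all $t$.

(ii) After a shift of time, there is a two-sided orbit $(w_n,j_n)_{n\in\mathbb Z}$ such that the signs of $y_t$ on $[nT,(n+1)T)$ form $C_{j_n}$. Vertices are carried only at the times $nT$, and the mean vertex at time $nT$ is $(w_n,w_{n+1})$.

**Proof:** Let $\sigma_t$ be the sign of $y_t$. Call an action *right* at time $s$ if its word is $(\sigma_s,\dots,\sigma_{s+2T-1})$, and *wrong* otherwise. Let $q$ be the supremum over $s$ of the probability of a wrong action, and let $q_{s,k}$ be the probability under $u_s$ that $\omega_k(a)\ne\sigma_{s+k}$.

A mismatch lowers $\sigma_th_k(a)$ by at least $2\mu$. Hence (5.4) gives

$$\Lambda\le\frac\Lambda\kappa\,\sigma_ty_t\le\Lambda+\eta D_t-2\mu\sum_{k<2T}q_{t-k,k}.$$

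It follows that $D_t\ge0$ and $q_{s,k}\le\eta D_{s+k}/(2\mu)$. Summing over $k$, we obtain

$$q\le\frac{T\eta}{\mu}\sup_tD_t=\frac1{4T^2}\sup_tD_t. \tag{5.5}$$

Since $D_t\le2T$, we have $q<1$. So every segment of $\sigma$ of length $2T$ is the word of an action.

If $\sigma$ contains three consecutive entries $-1$, every segment containing them is the idle word, and sliding the segment shows that $\sigma\equiv-1$. Otherwise every segment is a window. Each window contains two consecutive entries $-1$, and a window which begins with them has the form $C_jC_{j'}$. Therefore $\sigma$ is a concatenation of codewords, and we shift time so that they begin at the multiples of $T$.

In both cases, a right action has some $c_k\ne0$ only at a multiple of $T$. Consider the sum of $D_t$ over a block $nT\le t<(n+1)T$. By (5.2), the right actions contribute zero. The wrong actions contribute at most $q$ to each of the $2T^2$ terms $u_{t-k}[c_k]$. Since every $D_t$ is nonnegative, we get $\sup D_t\le2T^2q$. With (5.5) this gives $q\le q/2$.

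Thus $q=0$, $D_t=0$ and $y_t=\kappa\sigma_t$ for all $t$. If $\sigma\equiv-1$, we have (i). Otherwise let $C_{j_n}$ be the $n$th codeword, and let $(w_n,w_n')$ be the mean vertex at time $nT$. It belongs to $\Pi_{j_n}$ by convexity. Finally,

$$D_{nT+2i-1}=-D_{nT+2i}=w'_{n-1,i}-w_{n,i},\qquad i=1,\dots,m, \tag{5.6}$$

so that $w'_{n-1}=w_n$. ∎

A *limit* of a policy is a pointwise limit of translates $(u_{t+s})_{t\in\mathbb Z}$ along a sequence $s\to\infty$. By compactness, every such sequence has a subsequence which gives a limit. By (5.1), Lemma 7 applies to all limits of a feasible policy. We define

$$\Gamma(\alpha)=1-\varepsilon-\kappa(4-\alpha)/T,\qquad0\le\alpha\le1.$$

This function is increasing, and $\Gamma(\alpha)\ge1-2\varepsilon>\varepsilon$.

**Lemma 8.** Let the system represent $\Theta$.

(i) For each $\theta\in\Theta$, some feasible policy has mean $\Gamma(\theta_1)$.

(ii) If all orbits occurring in limits of a feasible policy have $\theta_1\le\alpha$, its mean is at most $\Gamma(\alpha)$. If no orbit occurs, the idle action is present and the mean is $\varepsilon$.

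**Proof:** (i) Take an orbit with parameter $\theta$, and let $\sigma=C_{j_0}C_{j_1}\cdots$. At time $t$ choose an action with word $(\sigma_t,\dots,\sigma_{t+2T-1})$. At time $nT$ randomize so that the mean vertex is $(w_n,w_{n+1})$.

For $t\ge2T$, the quantities in (5.6) vanish, and so do all the other $D_t$. Hence $y_t=\kappa\sigma_t$ and $V_t=V$. A marked codeword has three entries $-1$ and an unmarked one has four. By (b), the frequency of $-1$ is $(4-\theta_1)/T$, which gives the mean.

(ii) In every limit, Lemma 7 and (b) bound the sum of $n$ consecutive values $(1+y_t)/2$ by $n\Gamma(\alpha)+C$, where $C$ depends only on $T$. Hence $\limsup_t(g_t+\dots+g_{t+n-1})\le n\Gamma(\alpha)+C$ for every $n$, and the bound follows. If all limits are idle, then $g_t\to\varepsilon$. ∎

A policy has *finite memory* if, for some finite memory set, the state, the memory and the action form a time-homogeneous Markov chain. This includes periodic Markov policies and finite mixtures of stationary policies, with arbitrary real probabilities. A policy is *computable* if its action probabilities can be computed from the history to any prescribed accuracy.

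We can now state the main result.

**Theorem 2.** Let $0<\varepsilon<1/3$ be rational and $V=\varepsilon(1-\varepsilon)$. In i)–iv), all MDPs have positive rational transition probabilities and rewards 0 and 1.

i) There is a number $n_0$ such that feasibility of $Q_V$ is undecidable, and is $\Pi^0_1$-complete, for MDPs with at most $n_0$ states and actions.

ii) For MDPs of this size whose stationary problem $P_V$ has optimal mean $\varepsilon$, no algorithm distinguishes $g^*(V)=\varepsilon$ from $g^*(V)\ge1-2\varepsilon$.

iii) There is an MDP with $g^*(V)\ge1-2\varepsilon$ in which $P_V$ is feasible and every feasible finite-memory policy has mean $\varepsilon$.

iv) There is an MDP for which $Q_V$ is feasible and no optimal policy is computable.

v) As the rewards, the positive transition probabilities and the variance bound range over rational values, the optimal means of feasible problems are exactly the upper semicomputable real numbers. Two reward values suffice.

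**Proof:** i) Let $\mathcal H$ be the set of indices $e\ge0$ of Turing machines which halt on the empty input. The set

$$\Theta=\{0\}\times\big(\{0\}\cup\{2^{-e}:e\notin\mathcal H\}\big)$$

is effectively closed. Indeed, at stage $s$ we keep $[0,2^{-s}]$ and those $2^{-e}$, $e<s$, whose machine has not halted within $s$ steps. Fix one system representing $\Theta$.

Given $e$, intersect its polytopes with the hyperplane $\theta_2=2^{-e}$, and discard the empty ones. Some remain, since R2 applies for every $\theta$. The new system has an orbit if and only if $e\notin\mathcal H$.

Every vertex of a hyperplane section comes from a vertex or an edge of the original polytope. So the size of the resulting MDP is bounded independently of $e$. Without the idle action, Lemma 8 shows that this MDP is feasible if and only if $e\notin\mathcal H$. Membership in $\Pi^0_1$ is Theorem 1 ii).

ii) Add the idle action to the same MDPs. Always using it is feasible and gives mean $\varepsilon$. Under a stationary policy $y_t$ converges, so case (ii) of Lemma 7 cannot occur in a limit. Hence $P_V$ has optimal mean $\varepsilon$. By Lemma 8, $g^*(V)$ is $\varepsilon$ if $e\in\mathcal H$ and is $\Gamma(0)\ge1-2\varepsilon$ otherwise.

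iii) Represent $\Theta=\{(1/\sqrt2,0)\}$ and include the idle action. Then $g^*(V)=\Gamma(1/\sqrt2)$. The distribution of a finite Markov chain is asymptotically periodic, so every limit of a finite-memory policy is periodic. In case (ii) of Lemma 7, periodicity would make the frequency $\theta_1$ of marked steps rational. So all limits of a feasible finite-memory policy are idle.

iv) Let $\psi_0,\psi_1,\dots$ enumerate the partial computable functions of two variables. For each $e$, start with $\alpha_{e,0}=\alpha_{e,1}=1$ and compute $\psi_e(e,0),\psi_e(e,1),\dots$ in turn. Whenever a value $i\in\{0,1\}$ is obtained, replace $\alpha_{e,i}$ by $\min(\alpha_{e,i},\alpha_{e,1-i}/2)$. From now on $\alpha_{e,i}$ denotes the limiting value.

If $\psi_e$ is total and $\psi_e(e,t)=i$ for all large $t$, then $\alpha_{e,1-i}$ changes only finitely often and stays positive. Hence

$$\alpha_{e,i}<\alpha_{e,1-i}. \tag{5.7}$$

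For $\beta\in\{0,1\}^{\mathbb N}$, put

$$F(\beta)=\sum_{e\ge0}2^{-e-1}\alpha_{e,\beta_e},\qquad\chi(\beta)=\sum_{e\ge0}2\beta_e3^{-e-1},$$

and let $\Theta=\{(\theta_1,\chi(\beta)):0\le\theta_1\le F(\beta)\}$. This set is effectively closed. At stage $s$ we use the Cantor intervals of level $s$. Over each of them we bound $F$ by $2^{-s}$ plus its first $s$ terms, evaluated after $s$ steps of computation. These bounds decrease to $F$.

Take the MDP for $\Theta$ without the idle action. Its optimal mean is $\Gamma(\max F)$. Suppose that a computable policy is optimal. Let $\varphi(a)=w_2$ if $a$ carries $(w,w')$, and $\varphi(a)=0$ otherwise. The sequence

$$\zeta_t=u_t[\varphi]+\dots+u_{t+T-1}[\varphi]$$

is computable. In every limit of the policy it is constant and equal to $\theta_2$, by Lemma 7. Thus $\zeta_{t+1}-\zeta_t\to0$, and all limit points of $\zeta_t$ lie in the Cantor set. The first property makes the set of limit points an interval. So $\zeta_t$ converges to some $\chi(\beta)$.

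All orbits in limits of the policy then have $\theta_1\le F(\beta)$. By Lemma 8 and optimality, $\beta$ maximizes $F$.

On the other hand, compute a rational $2^{-t}$-approximation of $\zeta_t$, and let $\psi(e,t)$ be digit $e$ of a nearest Cantor interval of level $e+1$. Then $\psi$ is total and computable, and $\psi(e,t)=\beta_e$ for all large $t$. Choose $e$ with $\psi=\psi_e$. By (5.7), changing the digit $\beta_e$ increases $F$. This is a contradiction.

v) Necessity is Theorem 1 ii). Conversely, write an upper semicomputable number as $n+\alpha$, with $n$ an integer and $0\le\alpha<1$. The set $[0,\alpha]\times\{0\}$ is effectively closed, and its MDP has optimal mean $\Gamma(\alpha)$.

Extend $\Gamma$ affinely to the real line. Replace each reward $r$ by the rational number $n+\Gamma^{-1}(r)$, and replace $V$ by $(T/\kappa)^2V$. The feasible policies are unchanged, and the optimal mean becomes $n+\alpha$. ∎

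By Lemma 7, the variance converges under every feasible policy of these MDPs. So Theorem 2 also holds if the limit of $V_t$ is required to exist, as it does in [12]. The number $n_0$ is large, and we have not tried to reduce it.

## 6. Sequential replacement problem

Nonstationary policies can also help in a small model, and over a whole interval of values of $V$. We take the replacement model of [12], with a new state 0, deteriorated states 1 and 2, and a failed state 3. A period of operation earns 13, a preventive replacement earns 3, and a corrective replacement earns 0. A replacement takes one period and leads to state 0. We change one number: an operating system moves to the next state with probability $4/5$ instead of $1/2$, and otherwise stays.

The pure policies which replace on reaching state 1, 2 or 3 spend the fractions $4/9$, $2/7$ and $4/19$ of the time on replacement. Their variances are

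$$2000/81,\qquad 1000/49,\qquad 10140/361.$$

Since $v$ is concave, no randomized stationary policy has variance below $1000/49\approx20.41$.

Now replace at even times unless the state is 0, and operate at odd times. From time 1 on, the state is 0 or 1 at odd times, and the system never fails. The probability $z_n$ of state 0 at time $2n$ satisfies

$$z_{n+1}=\tfrac15\left(1-\tfrac45z_n\right),$$

so $z_n\to5/29$. The variance is zero at odd times. At even times it tends to

$$100\cdot\frac5{29}\cdot\frac{24}{29}=\frac{12000}{841}\approx14.27.$$

Hence, for $12000/841\le V<1000/49$, problem $P_V$ has no feasible policy, while this policy of period two is feasible for $Q_V$ and has mean $257/29$.
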